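# Dimensionality Reduction: the Johnson-Lindenstrauss bound at every neighborhood size

Claude

*Autonomous unpublished manuscript*

## Abstract

A random projection embeds any $n$-point subset of Euclidean space in $\mathbb R^d$ with distortion $O(n^{O(1/d)})$. We show that $n$ can be replaced in this bound, pair by pair, by the neighbor rank. For every finite Euclidean set and every $d$ above a universal constant, there is a single non-expansive map into $\mathbb R^d$ that contracts the distance from each point to its $k$-th nearest neighbor by at most $O(k^{O(1/d)})$, *for all $k$ simultaneously*. No doubling, growth or manifold assumption is made. The bound is optimal for every $k$ and $d$, up to the two implied constants.

As an application we determine, within a constant factor and for each individual data set, the least dimension into which a unit-separated Euclidean set can be mapped with bounded stretch while staying unit-separated. It is the polynomial growth exponent of the set. For general graphs the analogous statement, Levin's conjecture, is false.

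The main tool is a local lemma for Gaussian vectors that requires no independence. It also answers a question of Jain and Tu on dimension reduction along the edges of bounded-degree graphs.

## 1 Introduction

The Johnson-Lindenstrauss lemma [9] and its low-dimensional form, due to Matoušek [14], describe what can be done with $n$ Euclidean points in $d$ dimensions. The distortion is constant while $n\le 2^{O(d)}$, and it is $n^{\Theta(1/d)}$ in the worst case afterwards. Every pair is charged for the size of the whole data set, even a pair of nearest neighbors.

One would like to pay only for the intrinsic size of the data. The doubling dimension was long the candidate for this role [13], but a recent preprint [17] gives a doubling subset of Hilbert space with no finite-dimensional bi-Lipschitz embedding. In this paper we prove that a different accounting always works. Each pair $(x,y)$ can be charged only for the points that are closer to $x$ than $y$ is.

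### 1.1 Scaling Local Dimension Reduction

Abraham, Bartal and Neiman [1] say that a non-expansive map has *$k$-local distortion* $\alpha$ if it contracts the distances from each point to its $k$ nearest neighbors by at most $\alpha$. It has *scaling local distortion* $\alpha(k)$ if this holds for all $k$ at once. For a fixed $k$ they obtain distortion $O(\log k)$ in dimension $O(\log^2k)$ for every metric [2].

Bartal, Recht and Schulman [4], whose paper is our starting point, studied Euclidean inputs. In dimension $O(\epsilon^{-2}\log k)$ they achieve distortion $1+\epsilon$ within an $\Omega(\epsilon^{3/2}/\log k)$ fraction of the radius of each $k$-neighborhood. Schechtman and Shraibman [18] showed that distortion $1+\epsilon$ on whole neighborhoods is impossible. To keep distant points from intruding on these neighborhoods, [4] also constructs an embedding with scaling local distortion $O(\log^{1+\theta}k)$. That embedding needs both a doubling assumption and a weak growth assumption. For doubling sets, Indyk and Naor [7] protect the nearest neighbor of any one query with constant probability.

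We obtain scaling local distortion $O(k^{O(1/d)})$ in $\mathbb R^d$ with no assumption on the set (Theorem 1). The first $2^{d}$ neighbors of every point are kept within a constant factor. The first $2^{jd}$ are kept within a factor $2^{O(j)}$, and this continues until all pairs are covered.

This does not follow formally from a result for one value of $k$. There is no room to concatenate the maps for different $k$. Also, when $k$ is much larger than $2^d$, a random projection with bounded stretch need not exist even on a single neighborhood. Probabilistic partitions lose a factor of order $\log k$, which is unbounded already at $k=2^{10d}$, where we want a constant.

Our approach replaces the Lovász Local Lemma by a statement that allows arbitrary dependence. Place Gaussian vectors on the vertices of a weighted graph and Lipschitz tests on its edges. We show that the vectors can be chosen so that the *spectral radius* of the graph of failed tests is exponentially smaller than that of the whole graph. For small degrees this means that no test fails. For large degrees we repeat the step at finer and finer scales, gaining a factor $2^{\Omega(d)}$ each time, until no unseparated pair remains.

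Several ingredients come from earlier work. The trigonometric map is the Nash device of [4] with all frequencies retained, which is Schoenberg's embedding [19]. Combining it with nets and Kirszbraun's theorem follows [4, 6], and summing over scales goes back to Assouad [3]. Charging scales to the growth of balls is the idea of measured descent [12], and nets adapted to the volume of balls appear in [5]. The proof of the local lemma tests a minimizer against Gaussian directions, as in the analysis of low-rank semidefinite programs [15]. It splits each edge between its ends in a way that resembles the forward-backward decomposition in [16].

### 1.2 Dimension Reduction to the Growth Exponent

Suppose that the points of $X$ are at distance at least $1$ from each other. Let $\rho$ be the least exponent such that balls of radius $R\ge2$ contain at most $R^\rho$ points. By a volume count, any map of bounded stretch that keeps the points unit-separated needs $\Omega(\rho)$ dimensions.

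Levin conjectured that this is tight for graph metrics. Krauthgamer and Lee [11] showed that the worst-case answer for graphs is $\Theta(\rho\log\rho)$. We show that for Euclidean sets the volume bound is tight on every instance (Theorem 2).

### 1.3 Structure of the Paper

Section 2 collects notation and basic tools. Theorem 1 is proved in Section 3. The local lemma is stated in Section 3.1, and Sections 3.2 and 3.3 apply it to close and to farther neighbors. Section 3.4 assembles the pieces. Section 4 treats the separation of distant pairs (Theorem 2), and Section 5 treats bounded-degree graphs (Theorem 3). Two proofs are deferred to the appendices. We do not optimize constants or claim an efficient algorithm.

## 2 Preliminaries

Throughout, $X$ is a finite subset of Euclidean space and $B(x,r)=\{y\in X:\|x-y\|\le r\}$. For $k\le|X|$, let $\Delta_k(x)$ be the least $r$ with $|B(x,r)|\ge k$. This is a $1$-Lipschitz function of $x$.

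For each $x$, list the points of $X$ by distance from $x$, breaking ties arbitrarily. Let $\operatorname{rank}_x(y)$ be the position of $y$ in this list. We write $\partial f(x,y)=f(x)-f(y)$.

We use Kirszbraun's theorem [10]: a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant.

If $\gamma$ is a standard Gaussian vector in $\mathbb R^d$, then for all $b\in\mathbb R^d$ and $\sigma\ge0$,
$$\mathbb E\|\sigma\gamma\|\le\sigma\sqrt d,\qquad \mathbb E\|b+\sigma\gamma\|\ge\tfrac34\sigma\sqrt d. \tag{1}$$
The second bound follows from symmetry, convexity and $\|\gamma\|\ge\|\gamma\|_1/\sqrt d$.

For $x$ in a Euclidean space, let $\psi(x)=(\cos\langle\omega,x\rangle,\sin\langle\omega,x\rangle)$, viewed as a square-integrable function of a standard Gaussian vector $\omega$. Then
$$\langle\psi(x),\psi(y)\rangle=e^{-\|x-y\|^2/2}.$$
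So $\psi$ is a $1$-Lipschitz map into the unit sphere, and $\|\partial\psi(x,y)\|\ge0.8\|x-y\|$ when $\|x-y\|\le1$. Its first and second derivatives in a unit direction have norms $1$ and $\sqrt3$. On a finite set we regard $\psi$ as taking values in a finite-dimensional space.

Our embedding is a sum of corrections, all in the same $d$ coordinates. Each correction must therefore work whatever has been built before it.

**Definition 1** (Separable Pairs). Let $0<c\le1$. A set $\mathcal P$ of pairs in $X$ is *$c$-separable* if for every $g:X\to\mathbb R^d$ there is a $1$-Lipschitz $h:X\to\mathbb R^d$ with $\|\partial(g+h)(x,y)\|\ge c\|x-y\|$ for all $(x,y)\in\mathcal P$.

By rescaling $g$, it is equivalent to ask for a $\tau$-Lipschitz $h$ and the lower bound $c\tau\|x-y\|$, for any fixed $\tau>0$.

**Lemma 2.** *If $\mathcal P_i$ is $c_i$-separable for $1\le i\le n$, then $\bigcup_i\mathcal P_i$ is $\prod_i(c_i/4)$-separable.*

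*Proof.* It suffices to show that $\mathcal P_1\cup\mathcal P_2$ is $(c_1c_2/4)$-separable. Choose a $\frac12$-Lipschitz correction that gives the bound $c_1/2$ on $\mathcal P_1$. Then choose a $(c_1/4)$-Lipschitz correction for $\mathcal P_2$. The pairs of $\mathcal P_1$ retain the bound $c_1/4$. □

We also need a local form of Kirszbraun's theorem. It is proved in Appendix B.

**Lemma 3** (Local Extension). *Let $Z\subseteq Y\subseteq X$, with every point of $Y$ within distance $1$ of $Z$. Let $z\mapsto a_z$ map $Z$ into a Euclidean space, with $\|a_z-a_{z'}\|\le\epsilon\|z-z'\|$ whenever $\|z-z'\|\le200$. Then the map extends to $Y$ so that $\|a_x-a_y\|\le2\epsilon\|x-y\|$ whenever $\|x-y\|\le1$.*

## 3 Scaling Local Dimension Reduction

**Theorem 1.** *There are universal constants $c,C,d_0>0$ with the following property. For every finite subset $X$ of Euclidean space and every $d\ge d_0$, there is a map $f:X\to\mathbb R^d$ such that for all $x,y\in X$,*
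$$c\cdot\operatorname{rank}_x(y)^{-C/d}\,\|x-y\|\ \le\ \|f(x)-f(y)\|\ \le\ \|x-y\|.$$

The form of the bound is optimal. By a volume count, any non-expansive map of $k$ equidistant points into $\mathbb R^d$ contracts some pair by a factor of at least $(k^{1/d}-1)/2$.

For the rest of this section fix
$$L=1000,\qquad T=\sqrt d/L,\qquad \kappa=e^{d/(54L^2)},$$
so that $e^{T^2/9}=\kappa^6$. Choose $d_0$ so that $\kappa\ge16$. The theorem follows from a single step of the following kind.

**Proposition 4.** *There is a universal integer $A$ with the following property. For every integer $j\ge1$ and every $1$-Lipschitz $g:X\to\mathbb R^d$, there is a $2^{-j}$-Lipschitz $h:X\to\mathbb R^d$ such that*
$$\|\partial(g+h)(x,y)\|\ge2^{-Aj}\|x-y\|\qquad\text{whenever }\operatorname{rank}_x(y)\le\kappa^j.$$

*Proof of Theorem 1.* Start from $g=0$. Apply the proposition with $j_t=(A+2)^t$ for $t=0,1,\dots$, adding each correction to $g$, until $\kappa^{j_t}\ge|X|$. All partial sums are $1$-Lipschitz. Let $f$ be the final sum.

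The corrections after step $t$ have total Lipschitz constant at most $2\cdot2^{-(A+2)j_t}\le\frac12 2^{-Aj_t}$. So pairs of rank at most $\kappa^{j_t}$ retain the bound $\frac122^{-Aj_t}$. For a pair of rank $k$, the least $t$ with $\kappa^{j_t}\ge k$ satisfies $j_t\le1+(A+2)\log_\kappa k$. Since $\log_\kappa k=54L^2(\ln k)/d$, the theorem follows. □

**Analysis Overview.** To prove Proposition 4 we distinguish three kinds of pairs.

- If balls around the pair grow little over many scales, we replace the pair by a nearby pair in a sparse net. Slowly varying linear maps handle such nets.
- If the balls do grow, we separate the pair using bounded maps at $O(j)$ smaller scales. The growth limits the number of scales used at any one point, and hence the Lipschitz constant.
- Pairs near the boundary of a neighborhood need extra care, because one point may be a neighbor of arbitrarily many others. We order the points so that such a point is placed before most of those that must avoid it.

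### 3.1 A Spectral Local Lemma

Let $V$ be a finite set and $E$ a Euclidean space. Let $(\gamma_z)_{z\in V}$ be centered, jointly Gaussian vectors in $E$, each with covariance at most the identity. Their correlations are arbitrary.

A *test* $e$ has two ends $z_e,z_e'\in V$, possibly equal, a weight $w_e>0$, and a function $\varphi_e:E\times E\to\mathbb R$ that is $1$-Lipschitz in each argument. For $a\in E^V$ write $\varphi_e(a)=\varphi_e(a_{z_e},a_{z'_e})$. Given $T>0$, we say that $a$ *violates* $e$ if $\varphi_e(a)>\mathbb E\varphi_e(\gamma)+T$.

For nonnegative numbers $m=(m_e)$ indexed by a finite family of tests, let
$$\lambda(m)=\max\Big\{\sum_em_e\,p(z_e)p(z'_e):\ \sum_zp(z)^2=1\Big\}.$$

**Lemma 5** (Spectral Local Lemma). *For every $T>0$ there is $a\in E^V$ such that*
$$\lambda\big(w\cdot\mathbf 1_{\text{violated by }a}\big)\le e^{-T^2/9}\lambda(w).$$

The proof appears in Appendix A.

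Note that $\lambda(m)\ge m_e/2$ for every $e$, and that $\lambda(m)$ is at most the largest total weight of the tests at one vertex. In particular, suppose that all weights are $1$ and each vertex is an end of fewer than $\frac12e^{T^2/9}$ tests. Then some $a$ violates no test.

### 3.2 Embedding Close Neighbors

**Lemma 6.** *Let $Y\subseteq X$. The set of pairs $x,y\in Y$ with $|Y\cap B(x,1000\|x-y\|)|\le\kappa^2$ is a union of three $\frac18$-separable sets.*

*Proof.* Fix $g:X\to\mathbb R^d$.

*Uniform density.* Let $Y'\subseteq X$ satisfy $|Y'\cap B(x,200)|\le\kappa^2$ for all $x\in Y'$. We first construct a $4$-Lipschitz $h:Y'\to\mathbb R^d$ with $\|h\|\le2$ and
$$\|\partial(g+h)(x,y)\|\ge\tfrac12\|x-y\|\qquad\text{for }x,y\in Y',\ \|x-y\|\le1. \tag{2}$$

Let $Z$ be a maximal $1$-separated subset of $Y'$. Let $E$ be the space of linear maps from the span of $\psi(Y')$ to $\mathbb R^d$, with the Hilbert-Schmidt norm. Let all $\gamma_z$, $z\in Z$, equal the same standard Gaussian matrix. We use the following tests, with means estimated by (1).

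- For distinct $z,z'\in Z$ within distance $200$, the test $\|a_z-a_{z'}\|$. Its mean is $0$.
- For $x\in Y'\cap B(z,2)$, the test $\|a_z\psi(x)\|$. Its mean is at most $\sqrt d$.
- For $x,y\in Y'\cap B(z,2)$ at distance $r\in(0,1]$, the two tests
$$\|a_z\partial\psi(x,y)\|/r\qquad\text{and}\qquad-\|a_z\partial\psi(x,y)+\sqrt d\,\partial g(x,y)\|/r.$$
Their means are at most $\sqrt d$ and $-0.6\sqrt d$.

Each vertex is an end of at most $2\kappa^4<\kappa^6/2$ tests, so some $a$ violates none. Put $A_z=a_z/\sqrt d$. The first tests give $\|A_z-A_{z'}\|\le\|z-z'\|/L$ for points within distance $200$. Extend $A$ to $Y'$ by Lemma 3, and let
$$h(x)=A_x\psi(x).$$

Take $x\in Y'$ and $z\in Z$ within distance $1$ of $x$. Then $\|A_x-A_z\|\le2/L$, so $\|h(x)\|\le1+3/L\le2$. If $r=\|x-y\|\le1$, then
$$\partial h(x,y)=A_z\partial\psi(x,y)+(A_x-A_z)\partial\psi(x,y)+(A_x-A_y)\psi(y).$$
The last two terms have total norm at most $4r/L$. Hence $\|\partial h(x,y)\|\le(1+5/L)r$ and $\|\partial(g+h)(x,y)\|\ge(0.6-5/L)r$, which gives (2). For $r>1$ the Lipschitz bound follows from $\|h\|\le2$.

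*General density.* For $x\in Y$ let
$$R(x)=\sup\{r\le1000\operatorname{diam}X:\ |Y\cap B(x,r)|\le\kappa^2\}.$$
This function is positive and $1$-Lipschitz. Put $Y_m=\{x\in Y:2^m<R(x)\le2^{m+2}\}$. Every pair in the statement has $\|x-y\|\le R(x)/1000$. It therefore lies in some $Y_m$, and its length is then at most $2^m/200$.

Apply the first part to $Y_m$, with $2^m/200$ as the unit of length in both domain and target. This gives a $4$-Lipschitz $h_m$ on $Y_m$ with $\|h_m\|\le2^m/100$.

If $m'\ge m+3$, then $Y_m$ and $Y_{m'}$ are at distance at least $2^{m'-1}$. So the maps $h_m$, for $m$ in one residue class modulo $3$, form a single $4$-Lipschitz map. Extend it to $X$ by Kirszbraun's theorem. By (2), the pairs belonging to this residue class are $\frac18$-separable. □

### 3.3 Embedding Farther Neighbors

We now separate pairs by maps whose scale is smaller than the length of the pair. One such map cannot succeed on all pairs, so we need a way to measure those that remain.

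For nonnegative weights $w$ on pairs and $s>0$, define
$$[w]_s=\max_{P,\,p}\ \sum_{\{x,y\}}w_{xy}\,p(P(x))\,p(P(y)).$$
Here $P$ ranges over the partitions of $X$ into clusters of diameter at most $s/2$, and $P(x)$ is the cluster of $x$. The vector $p$ ranges over unit vectors indexed by the clusters.

This quantity is homogeneous and subadditive in $w$, and nondecreasing in both $w$ and $s$. It is at least $w_{xy}/2$ for every pair. It is at most the largest total weight of the pairs meeting one set of diameter at most $s/2$.

Call $x$ *regular at scale $s$* if $|B(x,2s)|\le\kappa\,|B(x,2s/L)|$.

**Lemma 7** (One Scale). *Let $g:X\to\mathbb R^d$ and $\chi:X\to[0,1]$. Suppose that every pair in the support of $w$ has both points regular at scale $s$, has $\|x-y\|\ge3s$, and has $\max\{\chi(x),\chi(y)\}=1$. Then there is a $4$-Lipschitz $u:X\to\mathbb R^d$ with $\|u\|\le2s$ such that the set $\mathcal F$ of pairs with $\|\partial(g+\chi u)(x,y)\|<s/2$ satisfies*
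$$[w\mathbf 1_{\mathcal F}]_s\le\kappa^{-1}[w]_s.$$

*Proof.* We may assume $s=1$ and $[w]_1=1$. Let $\delta=6/L$, and let $Z$ be a maximal $\delta$-separated set of regular points. Send each regular $x$ to a nearest point $\pi x\in Z$.

Each $z\in Z$ has at most $\kappa^2$ points of $Z$ within distance $1$. Indeed, for such points $z'$ the balls $B(z',2/L)$ are disjoint subsets of $B(z,2)$, and
$$|B(z',2/L)|\ge|B(z',2)|/\kappa\ge|B(z,2/L)|/\kappa\ge|B(z,2)|/\kappa^2.$$

Let $\gamma_z=\Gamma\psi(z)\in\mathbb R^d$, where $\Gamma$ is a standard Gaussian matrix. We use two kinds of tests.

- *Hard tests*, of weight $1$. These are $\|a_z\|$, and $\|a_z-a_{z'}\|$ for $0<\|z-z'\|\le1$. Their means are at most $\sqrt d$ and $\sqrt d\,\|z-z'\|$.
- *Soft tests*, one of weight $w_{xy}$ for each pair in the support of $w$:
$$-\big\|\sqrt d\,\partial g(x,y)+\chi(x)a_{\pi x}-\chi(y)a_{\pi y}\big\|.$$
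Since $\|\pi x-\pi y\|\ge2$, we have $\|\chi(x)\psi(\pi x)-\chi(y)\psi(\pi y)\|\ge1-e^{-2}>0.8$. By (1), the mean is at most $-0.6\sqrt d$.

The hard tests have $\lambda\le\kappa^2$. The soft tests have $\lambda\le[w]_1=1$, because the fibers of $\pi$ have diameter at most $2\delta$. Lemma 5 gives an $a$ whose violated tests have $\lambda\le\kappa^{-6}(\kappa^2+1)\le\kappa^{-3}$. In particular, no hard test is violated.

Put $u(z)=a_z/\sqrt d$. Then $\|u(z)\|\le2$, and $\|\partial u(z,z')\|\le\|z-z'\|+1/L\le2\|z-z'\|$ when $0<\|z-z'\|\le1$. So $u$ is $4$-Lipschitz on $Z$. Extend it to $X$, and compose with the nearest-point projection onto the ball of radius $2$.

A pair whose soft test is not violated satisfies
$$\|\partial(g+\chi u)(x,y)\|\ge0.6-1/L-8\delta\ge\tfrac12.$$
Thus every pair of $\mathcal F$ in the support of $w$ has a violated test.

Finally, take any $P$ and $p\ge0$ as in the definition of $[\,\cdot\,]_1$. Let $q(z)$ be the largest value of $p$ on a cluster that meets $\pi^{-1}(z)$. A cluster meets at most $\kappa^2$ fibers, since their centers are within distance $1$ of each other. Hence $\sum_zq(z)^2\le\kappa^2$, and
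$$\sum_{\mathcal F}w_{xy}\,p(P(x))p(P(y))\le\sum_{\mathcal F}w_{xy}\,q(\pi x)q(\pi y)\le\kappa^{-3}\kappa^2.\qquad\square$$

At an irregular point Lemma 7 gives nothing, but there the size of the ball drops by a factor $\kappa$ at the next scale. The following lemma combines the two kinds of progress.

**Lemma 8** (Many Scales). *Let $n\ge1$ be an integer, $g:X\to\mathbb R^d$, and $\chi_t:X\to[0,1]$ for $t\in\mathbb Z$. Let $\mathcal P$ be a set of pairs such that each point lies in at most $\kappa^n$ of them. Suppose that each pair has an integer $t_0=t_0(x,y)$ such that:*

1. *$\|x-y\|\ge3L^{t_0}$, and both $B(x,2L^{t_0})$ and $B(y,2L^{t_0})$ have at most $\kappa^n$ points;*
2. *$\max\{\chi_t(x),\chi_t(y)\}=1$ for every $t$ in the window $t_0-10n<t\le t_0$.*

*Then there are $4$-Lipschitz maps $u_t:X\to\mathbb R^d$ with $\|u_t\|\le2L^t$, equal to zero unless $t$ lies in some window, such that $h=\sum_t\chi_tu_t$ satisfies*
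$$\|\partial(g+h)(x,y)\|\ge L^{t_0(x,y)-10n}\qquad\text{for all }(x,y)\in\mathcal P.$$

*Proof.* We choose $u_t$ in decreasing order of $t$. A pair becomes *alive* at step $t_0$. It *succeeds* at step $t\le t_0$, and is no longer alive afterwards, if
$$\Big\|\partial\Big(g+\sum_{t'\ge t}\chi_{t'}u_{t'}\Big)(x,y)\Big\|\ge L^t/2.$$
Give each pair alive at step $t$ the weight
$$w^t_{xy}=\kappa^{-4n}(\kappa/4)^{t_0-t}\,|B(x,2L^t)|\,|B(y,2L^t)|.$$
We maintain the invariant
$$[w^t]_{L^t}\le2. \tag{3}$$

The pairs that become alive at step $t$ contribute at most $1$ to the left side. Indeed, each has weight at most $\kappa^{-2n}$. A set of diameter at most $L^t/2$ that meets one of them has at most $\kappa^n$ points, so it meets at most $\kappa^{2n}$ pairs. In particular, (3) holds at the first step.

Assume (3) at step $t$. Then every alive pair has weight at most $4\le\sqrt\kappa$. Since $\kappa/4\ge\sqrt\kappa$, this forces
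$$t_0-t\le8n+1<10n. \tag{4}$$
So $t$ is in the window of every alive pair. Apply Lemma 7 with $s=L^t$, $\chi=\chi_t$ and the map built so far, to the alive pairs with both points regular. This defines $u_t$. If there are no such pairs, put $u_t=0$.

Now consider the pairs that do not succeed. Those with both points regular have $w^{t-1}_{xy}\le(\kappa/4)w^t_{xy}$. By Lemma 7 they contribute at most $(\kappa/4)\kappa^{-1}\cdot2=\frac12$ at step $t-1$. Those with an irregular point have $w^{t-1}_{xy}\le w^t_{xy}/4$, so they also contribute at most $\frac12$. Adding the new pairs gives (3) at step $t-1$.

By (4), every pair succeeds at some $t$ in its window. The later terms change its difference by at most $4L^t/(L-1)$, which leaves at least $L^t/4\ge L^{t_0-10n}$. □

### 3.4 Completing the Embedding

We now prove Proposition 4. Let $K=\lfloor\kappa^j\rfloor$, $N=10j$ and $v(x,r)=\log_\kappa|B(x,r)|$. Consider a pair with $2\le\operatorname{rank}_x(y)\le K$, and let $r=\|x-y\|$. We call it:

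- *peripheral* if $|B(x,2r)|>K$;
- *quiet* if it is not peripheral and $v(z,L^Nr)\le v(z,L^{-N}r)+1$ for both $z=x$ and $z=y$;
- *busy* otherwise.

For a quiet or busy pair, both $B(x,r)$ and $B(y,r)$ have at most $\kappa^j$ points.

**Claim 9.** *There is a $2^{-30j}$-separable set $\mathcal Q$ such that every quiet pair $(x,y)$ has a pair $(x',y')\in\mathcal Q$ with $\|x-x'\|,\|y-y'\|\le2L^{-N}\|x-y\|$.*

*Proof.* For each integer $0\le i\le j$ with $\kappa^i\le|X|$, let $\sigma_i=\Delta_{\lceil\kappa^i\rceil}$. Scan $X$ in increasing order of $\sigma_i$. Put $x$ in $Y_i$ if $B(x,\sigma_i(x))$ is disjoint from the corresponding balls of the points already chosen. Every $x$ is then within $2\sigma_i(x)$ of $Y_i$.

Let $\mathcal Q$ consist of the pairs covered by Lemma 6 for the sets $Y_i$. It is a union of at most $6j$ sets, each $\frac18$-separable. By Lemma 2 it is $2^{-30j}$-separable.

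Take a quiet pair, named so that $v(x,L^{-N}r)\le v(y,L^{-N}r)$, and let $i=\lfloor v(x,L^{-N}r)\rfloor$. Then $\sigma_i(x),\sigma_i(y)\le L^{-N}r$, which gives points $x',y'\in Y_i$ at the required distances. Also $|B(x,L^Nr)|\le\kappa^{i+2}$.

For $z\in Y_i\cap B(x,L^Nr/3)$ we have $\sigma_i(z)\le\sigma_i(x)+L^Nr/3$. So the balls $B(z,\sigma_i(z))$ lie in $B(x,L^Nr)$. They are disjoint and have at least $\kappa^i$ points each, so there are at most $\kappa^2$ such $z$. Since $B(x',1000\|x'-y'\|)\subseteq B(x,L^Nr/3)$, the pair $(x',y')$ is in $\mathcal Q$. □

**Claim 10.** *The busy pairs are $2^{-O(j)}$-separable.*

*Proof.* Let $\bar v=\min\{v,j+1\}$, and define
$$S_t=\{z:\bar v(z,L^{t+3N+1})\ge\bar v(z,2L^t)+1\},\qquad\chi_t(x)=\big(1-L^{-t}\operatorname{dist}(x,S_t)\big)_+,$$
with $\chi_t=0$ if $S_t$ is empty. For a busy pair, define $t_0$ by $L^{t_0}\le L^{-N-1}r<L^{t_0+1}$.

We check the hypotheses of Lemma 8 with $n=j$. Each point lies in at most $\kappa^j$ busy pairs, as one sees by considering the longest of them. Condition 1 is immediate. For $t$ in the window we have $2L^t\le L^{-N}r$ and $L^{t+3N+1}\ge L^Nr$. The point $z$ that makes the pair busy has $v(z,L^{-N}r)\le j$, so it lies in $S_t$. This is condition 2.

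Lemma 8 therefore gives, for any $g$, a map $h=\sum_t\chi_tu_t$ with $\|\partial(g+h)(x,y)\|\ge L^{-2N-2}r$ on all busy pairs.

Each term $\chi_tu_t$ is $6$-Lipschitz. If $\chi_t(x)>0$, then comparing balls around $x$ with balls around the nearest point of $S_t$ gives
$$\bar v(x,L^{t+3N+2})\ge\bar v(x,L^t)+1.$$
Since $0\le\bar v\le j+1$, this happens for at most $j+1$ values of $t$ in each residue class modulo $3N+2$. So at most $(3N+2)(j+1)$ terms are nonzero at any point, and $h$ is $O(j^2)$-Lipschitz. □

**Claim 11.** *The peripheral pairs are $2^{-O(j)}$-separable.*

*Proof.* We may assume $|X|>K$. Write $x\to y$ if $\operatorname{rank}_x(y)\le K$. A peripheral pair satisfies $\Delta_K(x)/2\le r\le\Delta_K(x)$.

Let $W:X\to[1,\infty)$ solve
$$W(y)=1+\frac1{2K}\sum_{x:\,x\to y}W(x). \tag{5}$$
The Neumann series gives a solution, since the linear map on the right has $\ell_1$ operator norm $\frac12$. Put
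$$m(x)=\lfloor\log_2\Delta_K(x)\rfloor,\qquad \ell(x)=\lfloor\log_{2K}W(x)\rfloor.$$
If $x\to y$, then $\Delta_K(y)\le2\Delta_K(x)$ and $W(y)\ge W(x)/(2K)$. Hence
$$m(y)\le m(x)+1,\qquad \ell(y)\ge\ell(x)-1. \tag{6}$$

For a nonempty *block* $O=\{x:m(x)=m,\ \ell(x)=i\}$, let $\chi=(1-2^{2-m}\operatorname{dist}(\cdot,O))_+$ and $Y=\{\chi>0\}$. A point $y\in Y$ is within $2^m/4$ of some $x\in O$. Then $\frac342^m<\Delta_K(y)<\frac942^m$, and both $x\to y$ and $y\to x$ hold. Consequently
$$|m(y)-m|\le1,\qquad|\ell(y)-i|\le1\qquad\text{for }y\in Y. \tag{7}$$

Divide the blocks into nine classes according to $(m,i)$ modulo $3$. By Lemma 2, it suffices to treat the peripheral pairs $(x,y)$ with $x$ in one class. Within a class the sets $Y$ are disjoint, by (7).

Process the blocks of the class in increasing order of $m$, and for equal $m$ in decreasing order of $i$. For each block we add to the current map $g$ a correction supported on $Y$. By (6) and (7), if $x\in O$ and $x\to y$, then no later correction changes the value at $x$ or at $y$.

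It remains to construct the correction for $O$. For each peripheral pair $(x,y)$ with $x\in O$ and $y\notin Y$, replace $y$ by a new point $\tilde y$, placed at distance more than $2^m$ from all other points. Set $g(\tilde y)=g(y)$ and $\chi(\tilde y)=0$. We apply Lemma 8 to $Y$ together with the new points. We take $n=4j$, all $\chi_t=\chi$, and $t_0$ the largest integer with $L^{t_0}\le2^m/6$.

Conditions 1 and 2 hold, because $r\ge2^m/2$, because $2L^{t_0}<\Delta_K$ on $Y$, and because $\chi=1$ on $O$.

To bound the number of pairs at a point $y\in Y$, note that $W(y)<(2K)^{i+2}$. Each $x\in O$ with $x\to y$ contributes at least $(2K)^{i-1}$ to (5). So $y$ lies in at most $(2K)^3+K\le\kappa^{4j}$ pairs.

The resulting correction, extended by zero outside $Y$, is a sum of at most $40j$ maps that are $6$-Lipschitz on $X$. It separates each pair by at least $L^{t_0-40j}\ge L^{-40j-2}r$. The supports for different blocks are disjoint, so the total correction is $O(j)$-Lipschitz. □

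*Proof of Proposition 4.* By Claim 9 there is a $2^{-2j}$-Lipschitz $h_1$ with $\|\partial(g+h_1)(x',y')\|\ge2^{-32j}\|x'-y'\|$ on $\mathcal Q$. The map $g+h_1$ is $2$-Lipschitz, so every quiet pair satisfies
$$\|\partial(g+h_1)(x,y)\|\ge2^{-32j}\,r/2-8L^{-10j}r\ge2^{-34j}r.$$

By Claims 10 and 11 and Lemma 2, the remaining pairs are $2^{-O(j)}$-separable. Choose a $2^{-35j}$-Lipschitz correction $h_2$ of $g+h_1$ for them. They get the bound $2^{-O(j)}r$, and the quiet pairs retain $2^{-35j}r$. Finally, $h=h_1+h_2$ is $2^{-j}$-Lipschitz. □

## 4 Keeping Distant Pairs Apart

Let $X$ have minimum distance at least $1$. Its *growth exponent* $\rho(X)$ is the least $\rho\ge1$ such that $|B(x,R)|\le R^\rho$ for all $x\in X$ and $R\ge2$.

**Theorem 2.** *There is a universal constant $C_1$ such that the following hold for every such $X$.*

*a. For every $0<\theta\le1$ there is a $C_1$-Lipschitz map $F:X\to\mathbb R^d$, with $d=O(\rho(X)/\theta)$, such that $\|F(x)-F(y)\|\ge\|x-y\|^{1-\theta}$ for all $x\ne y$.*

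*b. Every $C_1$-Lipschitz map $X\to\mathbb R^d$ that keeps distinct points at distance at least $1$ has $d=\Omega(\rho(X))$.*

*Proof.* Let $\rho=\rho(X)$. A pair at distance $r$ has rank at most $(2r)^\rho$. For $d\ge\max\{d_0,C\rho/\theta\}$, Theorem 1 gives $\|\partial f(x,y)\|\ge c(2r)^{-\theta}r$. So (a) holds with $C_1=2/c$ and $F=C_1f$.

For (b), comparing volumes gives $|B(x,R)|\le(2C_1R+1)^d\le R^{O(d)}$ for all $R\ge2$. □

The same argument allows the density to vary.

**Corollary 12.** *Let $X$ be any finite Euclidean set and $2\le k\le|X|$. Suppose that $|B(x,R\Delta_k(x))|\le kR^\rho$ for all $x$ and all $R\ge2$. Then there is a non-expansive $f:X\to\mathbb R^{O(\log k+\rho)}$ such that for all $x,y\in X$,*
$$\|f(x)-f(y)\|\ge\tfrac c4\min\{\|x-y\|,\Delta_k(x)\}.$$

*Proof.* Take $d\ge\max\{d_0,C(\log_2k+\rho)\}$ in Theorem 1, and let $R=\max\{2,\|x-y\|/\Delta_k(x)\}$. Then $\operatorname{rank}_x(y)^{C/d}\le2R$. □

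As in [4, Section 4], one may append $\sqrt\epsilon f$ to the near-isometric local embedding of [4]. This keeps distortion $1+O(\epsilon)$ on its core neighborhoods and adds the lower bounds above, multiplied by $\sqrt\epsilon$.

## 5 Dimension Reduction for Bounded-Degree Graphs

Jain and Tu [8] showed that preserving the edge lengths of a graph of degree $3$ on $n$ Euclidean points can require $\Omega(\epsilon^{-2}\log n)$ dimensions. They asked whether the dependence on $n$ disappears when all distances lie in $[1,\Phi]$ [8, Question 3.8]. Lemma 5 shows that it does.

**Theorem 3.** *Let $X$ have diameter at most $\Phi$, and let $G$ be a graph on $X$ of maximum degree $k\ge2$. For every $d\ge1$ there is $f:X\to\mathbb R^d$ such that for every edge $xy$,*
$$\big|\,\|f(x)-f(y)\|-\|x-y\|\,\big|\le4\Phi\sqrt{\ln(5k)/d}.$$
*In particular, if all edges have length at least $1$, then dimension $O(\Phi^2\epsilon^{-2}\log k)$ suffices for distortion $1+\epsilon$ on the edges.*

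*Proof.* Assume $0\in X$, and let $\gamma_x=\Gamma x/\Phi$ for a standard Gaussian matrix $\Gamma$ with $d$ rows. Let $\mu\ge\frac34\sqrt d$ be the mean norm of a standard Gaussian vector in $\mathbb R^d$. On each edge use the two tests $\pm\|a_x-a_y\|$, whose means are $\pm\mu\|x-y\|/\Phi$. With $T=3\sqrt{\ln(5k)}$, some $a$ violates no test. Take $f(x)=\Phi a_x/\mu$. □

## A Spectral Local Lemma Analysis

In this section we prove Lemma 5. The idea is to run the heat flow on the tests and apply a minimum principle to the spectral radius.

Discard the vertices that are not an end of any test. Since $\lambda$ is the maximum over connected components, we may assume that the tests form a connected multigraph.

For positive $m$, the number $\lambda(m)$ is then the Perron eigenvalue of an irreducible symmetric nonnegative matrix. It is simple and has a positive unit eigenvector $p$. Both depend smoothly on $m$, and $\partial\lambda/\partial m_e=p(z_e)p(z'_e)$. Put
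$$\omega_e=m_e\,p(z_e)p(z'_e)/\lambda(m),\qquad\text{so that }\sum_e\omega_e=1.$$

**Claim 13.** *Let $m_e(a)=\exp\ell_e(a_{z_e},a_{z'_e})$ with $\ell_e$ smooth, and suppose that $a$ minimizes $\lambda(m(a))$. For $\xi\in E^V$, let $\alpha_e=\langle\nabla_1\ell_e,\xi_{z_e}\rangle$ and $\alpha'_e=\langle\nabla_2\ell_e,\xi_{z'_e}\rangle$. Let $\ell_e''$ be the second derivative of $\ell_e$ at $a$ in direction $\xi$. Then*
$$\sum_e\omega_e\big(\ell''_e+2\alpha_e^2+2\alpha_e'^2\big)\ge0.$$

*Proof.* Let $\lambda$ and $p$ be the Perron eigenvalue and eigenvector at $a$. For real $\theta$ define
$$\tau_e(\theta)=\ln\frac{p(z'_e)}{p(z_e)}+\theta(\alpha_e-\alpha'_e),$$
$$F_z(\theta)=\frac12\sum_{e:\,z_e=z}m_e(a+\theta\xi)\,e^{\tau_e(\theta)}+\frac12\sum_{e:\,z'_e=z}m_e(a+\theta\xi)\,e^{-\tau_e(\theta)}.$$
Let $p_\theta$ be the Perron eigenvector at $a+\theta\xi$. Minimality and the inequality $2qq'\le q^2e^\tau+q'^2e^{-\tau}$ give
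$$\lambda\le\lambda(m(a+\theta\xi))\le\sum_zp_\theta(z)^2F_z(\theta). \tag{8}$$

The eigenvector equation says that $F_z(0)=\lambda$ for every $z$. At $\theta=0$, the terms of the two sums defining $F_z$ have logarithmic derivatives $2\alpha_e$ and $2\alpha'_e$. Hence
$$p(z)^2F_z'(0)=\lambda\sum_{e:\,z_e=z}\omega_e\alpha_e+\lambda\sum_{e:\,z'_e=z}\omega_e\alpha'_e.$$
This is the derivative of $\lambda(m(\cdot))$ when $a_z$ alone moves in direction $\xi_z$, so it vanishes.

The right side of (8) is therefore $\lambda+\frac12\theta^2\sum_zp_\theta(z)^2F_z''(0)+o(\theta^2)$. Letting $\theta\to0$ gives
$$0\le\sum_zp(z)^2F''_z(0)=\lambda\sum_e\omega_e\big(\ell_e''+2\alpha_e^2+2\alpha_e'^2\big).\qquad\square$$

*Proof of Lemma 5.* Fix a small $\epsilon>0$. We first replace each $\varphi_e$ by a smooth function $\tilde\varphi_e\ge\varphi_e$ with the following properties:

- it is $(1+\epsilon)$-Lipschitz in each argument, and its derivatives of every positive order are bounded;
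- $\mathbb E\tilde\varphi_e(\gamma)\le\mathbb E\varphi_e(\gamma)+\epsilon$;
- $\tilde\varphi_e(b,b')\ge\eta(\|b\|+\|b'\|)-M$ for some $\eta,M>0$.

To obtain it, take $\max\{\varphi_e,-M\}+\eta(\|b\|+\|b'\|)$ with $M$ large and $\eta$ small. Then convolve with a narrow bump function and add a small constant.

Let $\beta=T/4$ and $\beta_1=(1+\epsilon)\beta$. For $t\in[0,1]$ and $a\in E^V$ define
$$\ell^t_e(a)=\ln w_e+\beta\big(\mathbb E\tilde\varphi_e(a+\sqrt t\,\gamma)-\mathbb E\tilde\varphi_e(\gamma)\big),$$
$$U(t,a)=\ln\lambda\big(e^{\ell^t(a)}\big)+(2\beta_1^2+\epsilon)\,t.$$
By Jensen's inequality and $\lambda(m)\ge m_e/2$, we have $U(t,a)\to\infty$ as $a\to\infty$, uniformly in $t$. So $U$ attains its minimum at some $(t,a)$.

Suppose that $t>0$. Then $\frac{\partial}{\partial t}U(t,a)\le0$. Apply Claim 13 to $\ell^t$, with $\xi$ distributed as $\gamma$, and take expectations. Each $\gamma_z$ has covariance at most the identity, so $\mathbb E\alpha_e^2$ and $\mathbb E\alpha_e'^2$ are at most $\beta_1^2$. The heat equation gives $\frac{\partial}{\partial t}\ell^t_e=\frac12\mathbb E\ell_e''$. Therefore
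$$\frac{\partial}{\partial t}\ln\lambda\big(e^{\ell^t(a)}\big)=\frac12\sum_e\omega_e\,\mathbb E\ell''_e\ge-2\beta_1^2.$$
This gives $\frac{\partial}{\partial t}U\ge\epsilon$, a contradiction.

So $t=0$. Since $\ell^1_e(0)=\ln w_e$, the inequality $U(0,a)\le U(1,0)$ reads
$$\lambda\big(e^{\ell^0(a)}\big)\le e^{2\beta_1^2+\epsilon}\lambda(w).$$
A test violated by $a$ has $e^{\ell^0_e(a)}\ge w_ee^{\beta(T-\epsilon)}$. Hence
$$\lambda\big(w\cdot\mathbf 1_{\text{violated by }a}\big)\le e^{2\beta_1^2+\epsilon-\beta(T-\epsilon)}\lambda(w).$$
The exponent tends to $-T^2/8$ as $\epsilon\to0$, so it is below $-T^2/9$ for small $\epsilon$. □

## B Local Extension Analysis

In this section we prove Lemma 3. After rescaling the target, we may assume $\epsilon=1/100$.

The map $z\mapsto\psi(a_z)$ is $\frac1{100}$-Lipschitz on all of $Z$. For distances up to $200$ this follows from the hypothesis, and for larger distances it follows from $\|\psi\|=1$. Extend it to a $\frac1{100}$-Lipschitz map $F$ on $Y$.

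For $y\in Y$, let $a_y$ be a point that maximizes
$$q_y(b)=\langle F(y),\psi(b)\rangle.$$
If $z\in Z$ is within distance $2$ of $y$, then $\|F(y)-\psi(a_z)\|\le\frac1{50}$. So $q_y(b)$ is within $\frac1{50}$ of $e^{-\|b-a_z\|^2/2}$ for all $b$. It follows that a maximizer exists and that every maximizer lies within $\frac13$ of $a_z$. For $y\in Z$ the maximizer is the given point $a_y$.

Let $\|x-y\|\le1$, and choose $z\in Z$ within distance $1$ of $x$. Both $a_x$ and $a_y$ lie in the ball of radius $\frac13$ about $a_z$. On this ball, the second derivative of $q_x$ in any unit direction is at most
$$-\tfrac89e^{-1/18}+\tfrac{\sqrt3}{50}<-\tfrac12.$$
Since $\nabla q_x(a_x)=\nabla q_y(a_y)=0$, we obtain
$$\tfrac12\|a_x-a_y\|\le\|\nabla q_x(a_y)\|=\|\nabla q_x(a_y)-\nabla q_y(a_y)\|\le\|F(x)-F(y)\|\le\epsilon\|x-y\|.\qquad\square$$
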